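\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\sd}{sd}

\title{\bf The value of additional source nodes in transfer learning under the latent space model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In transfer learning for networks, a source network may contain many nodes that the target network lacks. We study how much these additional nodes can help. The target has $n$ nodes, and each of $L$ sources has $N\ge n$ nodes. On the shared nodes, every source has latent positions within a known nuclear-norm distance $\delta$ of the target's. We assume a logistic model with fixed dimension, bounded parameters and well-conditioned positions. When $\log L\le cN$, the minimax squared error for the target positions has order $\min(\delta^2,1)+n/(NL)$, as if the additional nodes had known parameters. This rate does not hold for all $L$. When $\log L\ge N^2$, and for every $L\ge3$ when $N\le n^2/\log n$, the order is
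\[
\min(\delta^2,1)+\frac{n}{NL}+\frac1L\min\Big(1,\frac{\log\log L}{n}\Big).
\]
The lower bound hides a change in the target positions behind rare movements of additional nodes. The upper bounds use an estimator of log-odds with exponentially small bias, and a score that removes the nuisance parameters at the cost of $O(\log\log L)$ directions.
\end{abstract}

\section{Introduction}

Latent space models describe a network by assigning a vector to each node \citep{hoff,ma}. In a dense network with $n$ nodes, the total squared error of the estimated vectors is of constant order. Related networks offer a way to reduce it. They are often larger than the network of interest: a rarely traded product, for example, involves only some of the countries that trade common products.

\citet{fang} formalized this situation. Each source network contains the target nodes and some additional nodes, and the positions of the shared nodes are close in nuclear norm to those in the target. Their Theorem 1 bounds the error of a two-stage estimator by a constant, which is the order available without any source. They leave open how the sources reduce this bound. Their simulations also show that keeping the additional nodes is better than deleting them. The size of this gain is not evident, since every additional node brings both new edges and new unknown parameters.

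Existing theory for multiple networks mainly concerns a common node set. For $L$ Poisson networks with layer-specific degree parameters, \citet{he} obtain squared error $1/L+1/n$ up to logarithmic factors. \citet{tian} obtain the same order with general edge distributions and layer-specific latent components. \citet{xie} allow layer-specific interaction matrices and prove efficiency of a one-step estimator when $L^2\log^2n=o(n)$. These models differ from ours, but they share a limitation: the bounds stop improving, or cease to apply, by the time $L$ reaches $n$. \citet{jalan} use a single source to estimate edge probabilities under another notion of similarity. None of these results quantifies the value of additional source nodes.

In this paper, we give lower and upper bounds on the minimax risk in the model of \citet{fang}. The main obstacle is the incidental parameter problem of \citet{neyman}, and we borrow several ideas from its literature. Tetrads eliminate degree parameters exactly \citep{charbonneau,graham}. Moment conditions free of nuisance parameters can be sought by projection \citep{bonhomme}, and approximate or higher-order versions are available \citep{dhaene,bjw}. Conversely, unrestricted nuisance distributions can destroy the information in binary panels \citep{chamberlain}. We also use priors built by duality \citep{lepski} and Taylor expansions estimated on split samples \citep{koltchinskii}. What we need, and do not find in these works, is a count of the directions in which information is lost for given $n$, $N$ and $L$.

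Our contributions are threefold. All assume fixed dimension, bounded parameters, well-conditioned positions, and sources of a common size $N$ that are transferable at a known level $\delta$. First, the minimax risk has order $\min(\delta^2,1)+n/(NL)$ for up to $e^{cN}$ sources. Thus there is no floor at $1/n$, and the additional nodes reduce the variance by the factor $N/n$. Second, this range is sharp up to the constant in the exponent. For $\delta=0$, a single inner product can be estimated with squared error $O(1/(NL))$ from $L\le e^{cN}$ sources, but the error is at least of order $1/(nL)$ when $L\ge e^{CN}$. Third, we determine the resulting loss in total squared error. It has order $L^{-1}\min(1,n^{-1}\log\log L)$ once $\log L\ge N^2$, and this gives the minimax rate for every $L$ when $N\le n^2/\log n$. Our estimators serve to establish these rates, and we do not claim that they are computationally efficient.

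\section{Models and notations}

A network on $m$ nodes with degree parameters $\alpha\in\R^m$ and positions $X=(X_1,\ldots,X_m)^\top\in\R^{m\times k}$ has a symmetric adjacency matrix $A$ with independent entries
\begin{equation}\label{model}
A_{ij}\sim\text{Bernoulli}(P_{ij}),\qquad P_{ij}=\sigma(\Theta_{ij}),\qquad \Theta_{ij}=\alpha_i+\alpha_j+X_i^\top X_j
\end{equation}
for $i<j$, where $\sigma(x)=1/(1+e^{-x})$. There are no self-loops, but we define $\Theta_{ii}$ by the same formula.

We observe $L+1$ independent networks from \eqref{model}. The target has $n$ nodes and positions $Z$. Source $l$ has $N\ge n$ nodes and positions $Z^l=(U_{0l}^\top,U_l^\top)^\top$. The block $U_{0l}\in\R^{n\times k}$ belongs to the target nodes, and $U_l$ belongs to the $N-n$ \emph{additional nodes}. The degree parameters and the blocks $U_l$ vary freely between networks.

Let $J_m=I_m-m^{-1}1_m1_m^\top$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Fix $k\ge1$, $M\ge2$ and $0<\nu\le1/(4k)$, and put
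\[
\mathcal Z_m=\{X\in\R^{m\times k}: J_mX=X,\ \max_i\|X_i\|\le M,\ X^\top X\succeq\nu mI_k\}.
\]
The parameter space is defined by two conditions.
\begin{itemize}
\item[(C1)] $Z\in\mathcal Z_n$, $Z^l\in\mathcal Z_N$ for all $l$, and all degree parameters lie in $[-M,M]$.
\item[(C2)] $J_nU_{0l}=U_{0l}$ and $\|U_{0l}-Z\|_*\le\delta$ for all $l$.
\end{itemize}
Condition (C2) says that every source is transferable in the sense of \citet{fang}. Both blocks of $Z^l$ are centered, as in their identification conditions. Condition (C1) corresponds to their boundedness and eigenvalue conditions, except that we impose the eigenvalue bound on the whole source. Some such requirement is needed, because edges to nodes at the origin do not depend on $Z$.

The loss and the minimax risk are
\[
d^2(\hat Z,Z)=\min_{O^\top O=I_k}\|\hat Z-ZO\|_F^2,\qquad
\mathcal R=\inf_{\hat Z}\ \sup_{\text{(C1), (C2)}}\E\,d^2(\hat Z,Z).
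\]
Estimators may be randomized and may depend on $k,M,\nu,\delta$. All constants, including those in $O(\cdot)$ and $\asymp$, depend only on $(k,M,\nu)$. The values of $c,C>0$ may change between occurrences. Throughout, $n\ge n_0$ for a sufficiently large constant $n_0$.

\section{Minimax rates for transfer learning}

We first describe two estimation procedures and then state the risk bounds. All proofs are in the supplementary material that follows Section 4.

\subsection{Estimation procedures}

Averaging over sources reduces variance but not bias. The first procedure therefore starts from a nearly unbiased estimator for a single network.

\begin{proposition}\label{prop}
Consider one network from \eqref{model} with $|\alpha_i|\le M$, $\|X_i\|\le M$ and $X^\top J_mX\succeq\nu mI_k$. For any nodes $u,v$, possibly equal, there is an estimator $\hat\Theta_{uv}$ such that, uniformly over these parameters,
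\[
|\E\hat\Theta_{uv}-\Theta_{uv}|\le Ce^{-cm},\qquad \E(\hat\Theta_{uv}-\Theta_{uv})^2\le C/m.
\]
\end{proposition}

\noindent\textbf{Averaging procedure.} Apply Proposition \ref{prop} to the whole of source $l$, and let $\hat\Theta^l$ be the $n\times n$ matrix of estimates for the target nodes. Set
\begin{equation}\label{avg}
\hat G=\frac1L\sum_{l=1}^LJ_n\hat\Theta^lJ_n,\qquad \hat Z\in\arg\min_{X\in\mathcal Z_n}\|XX^\top-\hat G\|_F.
\end{equation}
If $\delta>1$, apply this to the target network alone.

When $L$ is so large that an exponentially small bias matters, we use a procedure with three stages. Each stage receives its own group of at least $L/4$ sources.

\medskip\noindent\textbf{Initial stage.} For each ordered quadruple $\tau=(i,j,a,b)$ of distinct target nodes, define $(\mathcal DH)_\tau=H_{ij}+H_{ab}-H_{ib}-H_{aj}$. Let $\hat p_\tau^+$ and $\hat p_\tau^-$ be the fractions of sources in a group for which $(A_{ij},A_{ab},A_{ib},A_{aj})$ equals $(1,1,0,0)$ and $(0,0,1,1)$, respectively. With $p_0=\sigma(-2M-M^2)^4/2$, put
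\[
\hat D_\tau=\log\max(\hat p_\tau^+,p_0)-\log\max(\hat p_\tau^-,p_0).
\]
Write $\hat D^{(1)}$ and $\hat D^{(2)}$ for these vectors in the first two groups. The initial estimator $\tilde Z$ minimizes $\|\hat D^{(1)}-\mathcal D(XX^\top)\|$ over $X\in\mathcal Z_n$.

\medskip\noindent\textbf{Correction stage.} Let $\mathcal H=\{B\in\R^{n\times k}:J_nB=B,\ \tilde Z^\top B=B^\top\tilde Z\}$. Let $\Lambda$ be the pseudoinverse of the map $B\mapsto\mathcal D(\tilde ZB^\top+B\tilde Z^\top)$ on $\mathcal H$, and set
\[
\check\Delta=\Lambda\{\hat D^{(2)}-\mathcal D(\tilde Z\tilde Z^\top)\}.
\]
The estimator $\tilde Z+\check\Delta$ does not use the additional nodes.

\medskip\noindent\textbf{Additional-node stage.} In each source of the third group, draw $\lfloor N/8\rfloor$ disjoint pairs $(j,j')$ of additional nodes uniformly at random. This stage is used only when $N/n$ exceeds a large constant. For each pair, form
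\[
Y=(A_{ij}-A_{ij'})_{i\le n}\in\{-1,0,1\}^n .
\]
Also form an estimate $\tilde v$ of $v=Z^l_j-Z^l_{j'}$ that uses no edge between a target node and a paired node; it is specified in Section \ref{sec:final}.

Divide $\{-1,0,1\}^n$ into \emph{cells}. Two vectors $y$ lie in the same cell if they have the same support, the same sum $1_n^\top y$, and values of $t(y)=\tilde Z^\top y$ in the same cube of a fixed grid of side $1/N$. On each cell, regress each coordinate of $y$ by unweighted least squares on the polynomials in $t(y)$ of degree at most $q=\lceil\log L\rceil$. Call the fitted vector $g(y)$ and the residual $\psi(y)=y-g(y)$. With $\ave$ denoting the average over all pairs in the group, define a matrix and a positive semidefinite operator on $\R^{n\times k}$ by
\[
\Psi=2\ave\{\psi(Y)\tilde v^\top\},\qquad
\hat{\mathcal K}B=\ave\{\psi(Y)\psi(Y)^\top B\tilde v\tilde v^\top\}.
\]
Let $\Pi$ project onto the eigenspaces of $\hat{\mathcal K}$ with eigenvalues below a small constant $c_0$. Set
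\begin{equation}\label{comb}
\hat\Delta=\hat{\mathcal K}^{+}(I-\Pi)\Psi+\Pi\check\Delta,
\end{equation}
where $+$ denotes the pseudoinverse, and output a point of $\mathcal Z_n$ nearest to $\tilde Z+\hat\Delta$. Thus the additional nodes are used in the directions where they remain informative, and the tetrads are used in the others.

\subsection{Theoretical results}

Our first theorem limits the improvement that any method can achieve.

\begin{theorem}\label{lower}
Under Conditions (C1) and (C2), for all $N\ge n\ge n_0$, $L\ge1$ and $\delta\ge0$,
\begin{equation}\label{low1}
\mathcal R\ge c\Big\{\min(\delta^2,1)+\frac n{NL}\Big\}.
\end{equation}
Moreover, there is a constant $C_*$ such that, if $\log L\ge C_*N$, then
\begin{equation}\label{low2}
\mathcal R\ge\frac cL\min\Big\{1,\frac{\log(N^{-1}\log L)}n\Big\}.
\end{equation}
\end{theorem}

Bound \eqref{low1} follows from a standard argument and holds even when all degree parameters and all $U_l$ are known. The proof also shows that the loss reaches this order with probability at least $1/16$. Hence the constant order in Theorem 1 of \citet{fang} cannot be improved when $\delta$ is a positive constant, whatever the number and size of the sources. Bound \eqref{low2} is the main construction of the paper. It holds even at $\delta=0$, and it arises because the $U_l$ are unknown.

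\begin{theorem}\label{upper}
Under Conditions (C1) and (C2), there is a constant $c_*>0$ such that the following holds for all $N\ge n\ge n_0$ and $\delta\ge0$. If $\log L\le c_*N$, then
\begin{equation}\label{up1}
\mathcal R\le C\Big\{\min(\delta^2,1)+\frac n{NL}\Big\}.
\end{equation}
If $\log L>c_*N$, then
\begin{equation}\label{up2}
\mathcal R\le C\Big\{\min(\delta^2,1)+\frac n{NL}+\frac1L\min\Big(1,\frac{\log\log L}n\Big)\Big\}.
\end{equation}
\end{theorem}

The two theorems and their proofs give the following rates.

\begin{corollary}\label{cor}
Assume Conditions (C1) and (C2), with $N\ge n\ge n_0$.
\begin{itemize}
\item[(a)] If $\log L\le c_*N$, then $\mathcal R\asymp\min(\delta^2,1)+n/(NL)$.
\item[(b)] If $\log L\ge N^2$, or if $N\le n^2/\log n$ and $L\ge3$, then
\[
\mathcal R\asymp\min(\delta^2,1)+\frac n{NL}+\frac1L\min\Big(1,\frac{\log\log L}n\Big).
\]
\item[(c)] Let $\delta=0$. The minimax mean squared error for $Z_1^\top Z_2$ is at most $C/(NL)$ if $\log L\le c_*N$, and at least $c/(nL)$ if $\log L\ge C_*N$.
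\end{itemize}
\end{corollary}

Part (a) covers the sample sizes met in practice. It shows, for instance, that a single source makes the risk tend to zero if $\delta\to0$ and $N/n\to\infty$. When $N=n$, the rate is $\min(\delta^2,1)+1/L$ for every $L$, and this is the benchmark without additional nodes. Suppose now that $\delta=0$, $N/n\to\infty$, and $N$ grows at most polynomially in $n$. By Theorem \ref{upper} and part (b), the additional nodes beat the benchmark, in the sense that $\mathcal R=o(1/L)$, if and only if $\log\log(3L)=o(n)$.

Part (c) shows that the bias in Proposition \ref{prop} is optimal up to the constant in its exponent. Bias $O(e^{-C_*m})$ with variance $O(1/m)$ would give error $O(1/(NL))$ at $L=\lceil e^{C_*N}\rceil$. This contradicts (c) for $n=n_0$ and large $N$.

\section{Conclusion}

In the dense, well-conditioned model studied here, an additional source node is worth as much as a shared one, up to constants, for as many as $e^{cN}$ sources. For much larger numbers of sources, its worst-case value is lost one direction at a time, at an iterated-logarithmic pace.

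Several questions remain. First, our bounds on $\mathcal R$ need not match when both $N>n^2/\log n$ and $c_*N<\log L<N^2$. Second, we take $\delta$ and the transferable set as known, and adaptation can be costly in other multi-source problems \citep{chakraborty}. Third, we have not treated sparse networks or growing $k$, and it would be useful to attain \eqref{up1} by a fast algorithm.

\appendix
\section*{Supplementary material}

Auxiliary notation is local to each section. We use three known results.
\begin{itemize}
\item[(F1)] If $X,X'\in\R^{m\times k}$ and $X^\top X\succeq sI_k$ with $s>0$, then $d^2(X',X)\le\|X'X'^\top-XX^\top\|_F^2/\{2(\sqrt2-1)s\}$ \citep[Lemma 5.4]{tu}.
\item[(F2)] Suppose that laws indexed by $\omega\in\{0,1\}^r$ have Kullback--Leibler divergence at most $1$ whenever the indices differ in one coordinate. Then every estimator of $\omega$ has maximal expected Hamming loss at least $r/8$ \citep[Assouad's lemma; see][Theorem 2.12]{tsybakov}.
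\item[(F3)] Any $s\ge k$ real polynomials of degree at most $D$ in $k$ variables have at most $(CsD)^k$ sign patterns in $\{-,0,+\}^s$ \citep{warren,pollack}.
\end{itemize}

\section{Proof of Theorem \ref{lower}}

Set all degree parameters to zero. Divide the target nodes into couples $(p^+,p^-)$ and place successive couples at $\pm e_1,\ldots,\pm e_k$ cyclically. A leftover node is placed at the origin. Do the same for the additional nodes. Both blocks are centered. The smallest eigenvalues of $Z^\top Z$ and $Z^{l\top}Z^l$ are at least $n/k-2$ and $N/k-4$.

Each family $\{Z_\omega:\omega\in\{0,1\}^r\}$ below moves $r$ target couples outward along their axes, couple $p$ by $\epsilon\omega_p$, with $\epsilon\le1$. Since $Z_\omega^\top Z_{\omega'}$ is diagonal and positive definite,
\[
d^2(Z_\omega,Z_{\omega'})=2\epsilon^2\|\omega-\omega'\|_1.
\]
Map an estimator to the nearest $Z_\omega$. By (F2), $\mathcal R\ge cr\epsilon^2$ provided that neighboring hypotheses have divergence at most $1$. This remains true when the source parameters are drawn from priors supported on the parameter space. Since Hamming loss is at most $r$, the loss also exceeds $cr\epsilon^2$ with probability at least $1/16$.

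\subsection{Proof of \eqref{low1}}

Take $r=\lfloor n/2\rfloor$. Bernoulli laws with log-odds $\theta,\theta'$ have divergence at most $(\theta-\theta')^2/8$. If $U_{0l}=Z_\omega$ for all $l$, the divergence between neighbors is at most $CNL\epsilon^2$. The choice $\epsilon^2=c/(NL)$ gives $\mathcal R\ge cn/(NL)$.

If instead $U_{0l}=Z_0$ for all $l$, the divergence is at most $Cn\epsilon^2$, and $\|Z_\omega-Z_0\|_*\le\epsilon\sqrt{kn}$. The choice $\epsilon^2=c\min(\delta^2,1)/n$ gives the other term. \qed

\subsection{An interpolation lemma}

\begin{lemma}\label{interp}
Let $h\ge1$ be an integer and $\mathcal T=\{t\in h^{-1}\mathbb Z:|t|\le N\}$. For every $f:\mathcal T\times\{0,1\}\to[-1,1]$, there is a signed measure $\mu$ on $[-1,1]$ with total variation at most $\exp(CNh^3)$ such that
\[
\int e^{vt-v^2a}\,\mu(dv)=f(t,a)\quad\text{for all }(t,a)\in\mathcal T\times\{0,1\}.
\]
\end{lemma}

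\begin{proof}
Let $F(v)=F_0(v)+e^{-v^2}F_1(v)$, where $F_a(v)=\sum_{t\in\mathcal T}c_{ta}e^{vt}$ has real coefficients and $\sum_{t,a}|c_{ta}|=1$. It suffices to show that
\[
s:=\sup_{[-1,1]}|F|\ge\exp(-CNh^3).
\]
Indeed, $F\mapsto\sum c_{ta}f(t,a)$ then defines a linear functional of norm at most $\exp(CNh^3)$ on a subspace of $C[-1,1]$. The Hahn--Banach and Riesz theorems supply $\mu$.

Put $R=4\pi h$ and $S=\sup\{|F(v)|:v\in\mathbb C,\ |v|\le R\}$. The functions $y\mapsto F_a(\mathrm iy)$ have period $2\pi h$. For $0\le y\le2\pi h$,
\[
F(\mathrm iy+2\pi h\mathrm i)-F(\mathrm iy)=\{e^{(y+2\pi h)^2}-e^{y^2}\}F_1(\mathrm iy).
\]
The factor in braces is at least $e^{y^2}$. Hence $e^{y^2}|F_1(\mathrm iy)|\le2S$ and $|F_0(\mathrm iy)|\le3S$. The $c_{ta}$ are Fourier coefficients of these periodic functions, so $|c_{ta}|\le3S$. There are at most $6Nh$ of them, which gives $S\ge1/(18Nh)$.

On $|v|\le8R$ we have $|F|\le H:=\exp(8NR+64R^2)$. By Cauchy's estimates, the Taylor polynomial of $F$ of degree $m$ has error at most $H(8R)^{-m}$ on $[-1,1]$ and at most $H8^{-m}$ on $|v|\le R$. By Bernstein's growth inequality, a polynomial of degree $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $(3R)^m$ on $|v|\le R$. Therefore
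\[
S\le(3R)^ms+2H2^{-m}.
\]
Take $m=\lceil\log_2(72NhH)\rceil\le CNh^2$. Then $s\ge(3R)^{-m}/(36Nh)\ge\exp(-CNh^3)$.
\end{proof}

\subsection{Proof of \eqref{low2}}\label{sec:low2}

Let $1\le r\le n/(8k)$ and $h=5^r$. Choose $r$ target couples on the first axis and relocate them to
\[
\pm(5^{-p}+\epsilon\omega_p)e_1,\qquad p=1,\ldots,r.
\]
This defines $Z_\omega$, and we set $U_{0l}=Z_\omega$. Let $g$ range over the additional couples on the first axis. The nuisance value $\eta=(g,v)$, with $|v|\le1$, moves couple $g$ to $\pm(1+v)e_1$. The value $\eta=0$ moves nothing. All these configurations satisfy (C1) and (C2): both blocks stay centered, rows have norm at most $2$, and the smallest eigenvalues drop by at most $n/(4k)+2$.

Write $P_{\omega,\eta}$ for the mass function of one source, and let $\E$ be expectation under $P=P_{0,0}$. Below, $B$ denotes $\exp(CNh^3)$, with $C$ increasing as needed.

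\medskip\noindent\emph{Step 1: the score.} At $P$, the score for moving target couple $p$ outward is
\[
W_p+\sum_g(S_{pg}-\E S_{pg}),\qquad S_{pg}=A_{p^+g^+}-A_{p^+g^-}-A_{p^-g^+}+A_{p^-g^-}.
\]
Here $W_p$ comes from edges among target nodes. It is a sum of at most $2n$ independent centered terms bounded by $1$, so $\E W_p^2\le2n$. We will cancel the sum over $g$.

\medskip\noindent\emph{Step 2: representing the score by nuisance movements.} Let $x_j$ be the first coordinate of node $j$ under $P$. Put
\[
a_g=A_{g^+g^-},\qquad t_g=\sum_{j\ne g^\pm}x_j(A_{g^+j}-A_{g^-j})-2a_g .
\]
Then
\[
P_{0,(g,v)}=P\exp(vt_g-v^2a_g)/\kappa_g(v),
\]
where $t_g\in\mathcal T$ and the normalizing constant satisfies $e^{-2N}\le\kappa_g(v)\le e^{2N}$. Moreover,
\[
t_g\in\mathbb Z+\sum_{p=1}^r5^{-p}S_{pg},\qquad S_{pg}\in\{-2,\ldots,2\}.
\]
Balanced base-five expansions are unique, so each $S_{pg}$ is a function of $t_g$. Apply Lemma \ref{interp} to $(S_{pg}-\E S_{pg})/4$, multiply the resulting measure by $4\kappa_g(v)$, and sum over $g$. This gives a signed measure $\mu_p$ of total variation at most $B$ with
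\begin{equation}\label{cancel}
\int P_{0,\eta}\,\mu_p(d\eta)=P\sum_g(S_{pg}-\E S_{pg}).
\end{equation}
Summing over adjacency matrices shows that $\mu_p$ has total mass zero.

\medskip\noindent\emph{Step 3: the priors.} Let $\bar\mu=\sum_p|\mu_p|$, with total mass $\bar m\le B$. Let $\pi_*$ be the point mass at $\eta=0$. If $\epsilon B\le1$, then
\[
\pi_\omega=(1-\epsilon\bar m)\pi_*+\epsilon\bar\mu-\epsilon\sum_p\omega_p\mu_p
\]
is a probability measure. Draw the nuisance values of the sources independently from $\pi_\omega$. Each source then has mass function $Q_\omega=\int P_{\omega,\eta}\,\pi_\omega(d\eta)$.

Uniformly over $\eta$ and adjacency matrices, $P_{0,\eta}/P\le e^{4N}$ and $P_{\omega,\eta}/P_{0,\eta}=1+O(\epsilon N^2)$. The first-order expansion of $P_{\omega,0}/P$ in $\epsilon$ has remainder $O(\epsilon^2N^4)$. Step 1 and \eqref{cancel} therefore give
\[
Q_\omega/P=1+\epsilon b+\epsilon\sum_p\omega_pW_p+O(\epsilon^2B),\qquad b=\int(P_{0,\eta}/P-1)\,\bar\mu(d\eta).
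\]
The function $b$ does not depend on $\omega$, and $|b|\le B$. If $\epsilon B$ is a sufficiently small constant, then $Q_\omega\ge P/2$. For neighbors $\omega,\omega'$, it follows that
\[
\mathrm{KL}(Q_\omega,Q_{\omega'})\le\chi^2(Q_\omega,Q_{\omega'})\le2\E\{(Q_\omega-Q_{\omega'})/P\}^2\le Cn\epsilon^2.
\]
The target network also contributes at most $Cn\epsilon^2$.

Take $\epsilon^2=c/(nL)$, so that the total divergence is at most $1$. The requirement on $\epsilon B$ holds if $\log L\ge C_1N125^r$ for a constant $C_1\ge1$. In that case $\mathcal R\ge cr/(nL)$. When $\log L\ge(125C_1)^2N$, the largest permitted $r$ is at least $1$ and at least $c\min\{n,\log(N^{-1}\log L)\}$. \qed

\section{Proof of Proposition \ref{prop}}

We may assume that $m$ exceeds a constant, since otherwise the zero estimator suffices. The covariance of a set of nodes means the empirical covariance of their positions.

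\medskip\noindent\emph{Step 1: a pilot of constant accuracy.} Put $u,v$ in a set $W$, and assign every other node to $V$ or $W$ by a fair coin. Fix $\eta>0$. Without using edges inside $W$, we construct $(\tilde\alpha_i,\tilde X_i)_{i\in W}$, bounded by a constant free of $\eta$. Its log-odds matrix $\tilde\Theta$ will be such that the event
\[
\mathcal E=\Big\{|W|\ge m/3,\ \ W\text{ has covariance}\succeq\tfrac\nu2I_k,\ \ \max_{i,j\in W}|\tilde\Theta_{ij}-\Theta_{ij}|\le\eta\Big\}
\]
has probability at least $1-C_\eta e^{-c_\eta m}$. By Hoeffding's inequality, the first two properties hold for both $V$ and $W$ except with probability $Ce^{-cm}$.

We use a simple least squares bound. Fit $s$ independent Bernoulli variables with mean vector $P$ over a finite set $\mathcal C\subset[0,1]^s$. The basic inequality and Hoeffding's inequality show that the fit $\hat P$ satisfies
\begin{equation}\label{ls}
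\|\hat P-P\|^2\le\min_{P'\in\mathcal C}\|P'-P\|^2+\gamma^2s
\end{equation}
except with probability $|\mathcal C|e^{-\gamma^4s/2}$.

First fit the edges inside $V$, with each node's parameters in a $\gamma$-net of their bounded range. Here $s\asymp m^2$ and $\log|\mathcal C|\le C_\gamma m$. Since $\sigma$ is bi-Lipschitz on bounded sets, the fitted log-odds matrix is within $C\gamma m$ of the truth in Frobenius norm. The diagonal contributes only $O(\sqrt m)$.

Center the rows and columns of both matrices and apply (F1). We obtain an orthogonal $O$ and a vector $z$, with $\|z\|\le2M$, such that the fitted positions obey $\sum_{j\in V}\|\hat X_j-O^\top X_j-z\|^2\le C\gamma^2m$. Replace all true parameters by
\[
O^\top X_i+z\quad\text{and}\quad\alpha_i-z^\top O^\top X_i-\|z\|^2/2.
\]
This leaves $\Theta$ unchanged and keeps the parameters in a known bounded set. Since $\|a1^\top+1a^\top\|_F^2\ge2|V|\|a\|^2$ for $a\in\R^V$, we also get $\sum_{j\in V}(\hat\alpha_j-\alpha_j)^2\le C\gamma^2m$.

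For each $i\in W$, now fit $(A_{ij})_{j\in V}$ by $\sigma(\tilde\alpha_i+\hat\alpha_j+\tilde X_i^\top\hat X_j)$ over a $\gamma$-net of that bounded set. Apply \eqref{ls} conditionally on the edges inside $V$, and take a union bound over $i$. Except with exponentially small probability,
\[
\sum_{j\in V}\{\tilde\alpha_i-\alpha_i+(\tilde X_i-X_i)^\top X_j\}^2\le C\gamma^2m\quad\text{for all }i\in W.
\]
The covariance bound on $V$ yields $|\tilde\alpha_i-\alpha_i|+\|\tilde X_i-X_i\|\le C\gamma$. Choose $\gamma=c\eta$. From now on we condition on the split and on all edges not inside $W$.

\medskip\noindent\emph{Step 2: expressing one edge through others.} A \emph{frame} consists of distinct nodes $s_0,\ldots,s_k,t_0,\ldots,t_k$. Write
\[
[i,j]=\Theta_{ij}-\Theta_{t_0j}-\Theta_{is_0}+\Theta_{t_0s_0}=(X_i-X_{t_0})^\top(X_j-X_{s_0}),
\]
and let $B=([t_p,s_q])_{p,q=1}^k$. If $B$ is invertible, the usual skeleton formula for a matrix of rank $k$ gives
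\begin{equation}\label{skel}
\Theta_{ij}=\Theta_{is_0}+\Theta_{t_0j}-\Theta_{t_0s_0}+\sum_{p,q=1}^k[i,s_q](B^{-1})_{qp}[t_p,j].
\end{equation}
For $i,j$ outside the frame, possibly equal, the right side involves only the pairs $is_q$, $t_ps_q$ and $t_pj$ with $0\le p,q\le k$.

Independent uniform draws $s_0,\ldots,s_k$ from a set with covariance $\Sigma$ satisfy
\[
\E\det(X_{s_1}-X_{s_0},\ldots,X_{s_k}-X_{s_0})^2=(k+1)!\det\Sigma.
\]
On $\mathcal E$, deleting a small constant fraction of $W$ leaves covariance at least $\nu I_k/4$. Greedy selection therefore gives at least $c_1m$ disjoint frames in $W\setminus\{u,v\}$ with $|\det B|\ge(\nu/4)^k$. For small $\eta$, their pilot matrices satisfy $|\det\tilde B|\ge(\nu/4)^k/2$. Using the pilot, choose at least $c_1m$ disjoint frames with the latter property. If there is no such family, output zero.

For a pair $e$ of distinct nodes, let $x_e=P_e-\tilde P_e$, where $\tilde P_e=\sigma(\tilde\Theta_e)$. Introduce one more symbol $\circ$, with $x_\circ=\Theta_{uv}-\tilde\Theta_{uv}$. Call the pairs and $\circ$ \emph{letters}. For a word $w=e_1\cdots e_j$, write $|w|=j$ and $x^w=x_{e_1}\cdots x_{e_j}$.

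For a chosen frame disjoint from $e$, identity \eqref{skel} expresses $x_e$ as a known function of a bounded number of other $x_{e'}$. This function vanishes at zero, because the pilot also satisfies \eqref{skel}. It is holomorphic and bounded on a polydisc, with radius and bound free of $\eta$. By Cauchy's estimates, the absolute sum of its coefficients of degree $j$ is at most $K^j$, for a constant $K\ge1$ free of $\eta$. Put $\theta=1/(16K^2)$, so that
\begin{equation}\label{contract}
\sum_{j\ge2}K^j\theta^j\le\theta/8.
\end{equation}
Now fix $\eta\le\theta/(16K)$, smaller than the radius of the polydisc, and an integer $b\ge(16K/\theta)^2$.

\medskip\noindent\emph{Step 3: recursive estimation of monomials.} For an integer $Q\le c_1m/(2b)$, distribute frames into disjoint folds $f=1,\ldots,Q$, where fold $f$ has $b_f=b+\lfloor c_1m2^{-f-1}\rfloor$ frames. At stage $f$ we consider only letters whose nodes lie in $\{u,v\}$ or in earlier folds. Averaging the expansions over fold $f$ gives, on $\mathcal E$,
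\begin{equation}\label{expand}
x_e=\E Y_{e,f}+\sum_{|z|\ge2}c_{e,f}(z)x^z,\qquad\sum_{|z|=j}|c_{e,f}(z)|\le K^j .
\end{equation}
Here $z$ ranges over words, and $Y_{e,f}$ is the averaged linear part with each $x_{e'}$ replaced by $A_{e'}-\tilde P_{e'}$. Always $|Y_{e,f}|\le K$. Different frames use different edges, so on $\mathcal E$,
\[
\sd(Y_{e,f})\le Kb_f^{-1/2},\qquad \|Y_{e,f}\|_{L^2}\le K\eta+Kb^{-1/2}\le\theta/8.
\]

Set $H_f(\emptyset)=1$ for all $f$, and $H_{Q+1}(w)=0$ for nonempty $w$. For $f\le Q$ define
\[
H_f(ew)=Y_{e,f}H_{f+1}(w)+\sum_{|z|\ge2}c_{e,f}(z)H_{f+1}(zw).
\]
The sum is finite, since $H_f(w)=0$ when $|w|>Q+1-f$. Every edge in $Y_{e,f}$ has its later endpoint in fold $f$, while every edge in $H_{f+1}(w)$ has an endpoint in a later fold. The two factors in the first term are therefore independent.

On $\mathcal E$, backward induction gives
\begin{equation}\label{induct}
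\|H_f(w)\|_{L^2}\le\theta^{|w|},\qquad|\E H_f(w)-x^w|\le4^{-(Q+1-f)}\theta^{|w|}.
\end{equation}
Both bounds hold at $f=Q+1$ because $|x_e|\le\theta$. For the inductive step, multiply \eqref{expand} by $x^w$ and compare with the recursion. The linear term and, by \eqref{contract}, the nonlinear terms each contribute a factor of at most $\theta/8$.

Let $s_f=\sup_w\theta^{-|w|}\sd\{H_f(w)\}$. For independent $Y$ and $H$ we have $\sd(YH)\le\sd(Y)\|H\|_{L^2}+|\E Y|\sd(H)$. Hence $s_f\le K\theta^{-1}b_f^{-1/2}+s_{f+1}/4$, with $s_{Q+1}=0$, and
\[
s_1\le C\sum_{f\ge1}4^{-f}(2^f/m)^{1/2}\le Cm^{-1/2}.
\]

Define $\hat\Theta_{uv}=\tilde\Theta_{uv}+H_1(\circ)$. On $\mathcal E$, its conditional bias is at most $4^{-Q}$ by \eqref{induct}, and its conditional variance is at most $C/m$. On every outcome, the same induction with $|Y_{e,f}|\le K$ gives $|\hat\Theta_{uv}|\le C(2K/\theta)^Q$. Choose $Q=\lfloor c_2m\rfloor$, with $c_2\le c_1/(2b)$ so small that $(2K/\theta)^{2Q}\le e^{c_\eta m/2}$. Then $\mathcal E^c$ contributes at most $Ce^{-cm}$ to both the bias and the mean squared error. \qed

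\section{Proof of Theorem \ref{upper}}

\subsection{The averaging procedure}\label{sec:avg}

The rows of $J_n$ have absolute sums at most $2$. By Proposition \ref{prop}, each entry of $J_n\hat\Theta^lJ_n$ estimates the corresponding entry of $U_{0l}U_{0l}^\top$ with bias $O(e^{-cN})$ and variance $O(1/N)$. Also,
\begin{equation}\label{gram}
\|U_{0l}U_{0l}^\top-ZZ^\top\|_F\le2M\sqrt n\,\delta.
\end{equation}
By independence of the sources and (F1), the estimator \eqref{avg} satisfies
\[
\E d^2(\hat Z,Z)\le\frac Cn\E\|\hat G-ZZ^\top\|_F^2\le C\Big(\delta^2+\frac n{NL}+ne^{-2cN}\Big).
\]
Let $c_*$ be this constant $c$. The last term is $O(n/(NL))$ when $\log L\le c_*N$. The same argument for the target alone gives $\mathcal R\le C$ in all cases. This proves \eqref{up1}, and also \eqref{up2} when $\delta>1$.

In the rest of the proof, $\delta\le1$ and $\log L>c_*N$. By enlarging $n_0$, we may assume that every fixed power of $N$ that occurs is at most $L^{1/100}$.

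\subsection{The initial and correction stages}

\begin{lemma}\label{tetrad}
In either of the first two groups, $\hat D=\mathcal D(ZZ^\top)+\beta+\zeta$, where $\beta$ is nonrandom and, for every fixed vector $y$,
\[
\|\beta\|\le Cn^{3/2}\delta,\qquad\E\langle\zeta,y\rangle^2\le Cn^2\|y\|^2/L,\qquad\E\|\zeta\|^{20}\le C(n^4/L)^{10}.
\]
\end{lemma}

\begin{proof}
In source $l$, both patterns have probability at least $2p_0$. The degree parameters cancel in the ratio of these probabilities, which equals $\exp\{\mathcal D(U_{0l}U_{0l}^\top)_\tau\}$. Define
\[
\beta_\tau=\log(\E\hat p^+_\tau/\E\hat p^-_\tau)-\mathcal D(ZZ^\top)_\tau=\log\sum_lw_{l\tau}e^{d_{l\tau}},
\]
where $d_l=\mathcal D(U_{0l}U_{0l}^\top-ZZ^\top)$ and the weights $w_{l\tau}\le C/L$ sum to one. The $d_{l\tau}$ are bounded, so $|\beta_\tau|\le CL^{-1}\sum_l|d_{l\tau}|$. The first claim follows from $\|\mathcal DH\|\le4n\|H\|_F$ and \eqref{gram}.

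The truncated logarithm is Lipschitz, so $\E\zeta_\tau^{20}\le CL^{-10}$. This gives the third claim. For the second, write $\zeta=\xi+\rho$ with $\xi_\tau=\hat p^+_\tau/\E\hat p^+_\tau-\hat p^-_\tau/\E\hat p^-_\tau$. Taylor's formula gives $\E\|\rho\|^2\le Cn^4/L^2\le Cn^2/L$. Each $\xi_\tau$ is centered and has variance $O(1/L)$. It is correlated only with the $O(n^2)$ coordinates that share one of its four edges. Hence the covariance matrix of $\xi$ has norm $O(n^2/L)$.
\end{proof}

For symmetric $H$ with $H1_n=0$,
\begin{equation}\label{curv}
\|\mathcal DH\|^2\ge(4n^2-Cn)\|H\|_F^2-Cn^2\sum_iH_{ii}^2.
\end{equation}
Indeed, the sum over all quadruples, with repetitions allowed, equals $4n^2\|H\|_F^2$. Those with a repeated index contribute at most the two subtracted terms.

Rotate all true positions by a common orthogonal matrix so that $\Delta=Z-\tilde Z$ satisfies $\|\Delta\|_F=d(\tilde Z,Z)$. The rotation depends only on the first group and does not change the laws of the others. Its optimality makes $\tilde Z^\top Z$ symmetric, so $\Delta\in\mathcal H$.

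For $H=\tilde Z\tilde Z^\top-ZZ^\top$, we have $\|H\|_F^2\ge cn\|\Delta\|_F^2$ by (F1), and $\sum_iH_{ii}^2\le C\|\Delta\|_F^2$. The definition of $\tilde Z$ gives $\|\mathcal DH\|\le2\|\beta+\zeta\|$. Thus \eqref{curv} and Lemma \ref{tetrad} imply
\begin{equation}\label{init}
(\E\|\Delta\|_F^{20})^{1/10}\le C(\delta^2+n/L).
\end{equation}

For $B\in\mathcal H$ and $H=\tilde ZB^\top+B\tilde Z^\top$, we have
\[
\|H\|_F^2=2\|\tilde ZB^\top\|_F^2+2\|\tilde Z^\top B\|_F^2\ge2\nu n\|B\|_F^2,\qquad \sum_iH_{ii}^2\le C\|B\|_F^2.
\]
By \eqref{curv}, $\Lambda$ is a left inverse on $\mathcal H$ and $\|\Lambda\|\le Cn^{-3/2}$. With $\beta,\zeta$ from the second group,
\[
\check\Delta-\Delta=\Lambda\{\beta+\mathcal D(\Delta\Delta^\top)+\zeta\}.
\]
Condition on the first and third groups, and let $\Pi$ be an orthogonal projection of rank $r$ determined by them. Applying Lemma \ref{tetrad} along an orthonormal basis of its range gives
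\begin{equation}\label{proj}
\E\|\Pi(\check\Delta-\Delta)\|_F^2\le C\Big(\delta^2+\|\Delta\|_F^4+\frac r{nL}\Big).
\end{equation}

Taking $\Pi=I$ and using \eqref{init}, we find that $\tilde Z+\check\Delta$ has risk $O(\delta^2+1/L)$. This proves \eqref{up2} if $\delta^2\ge1/L$, if $\log\log L\ge n$, or if $N\le C_0n$ for a constant $C_0$.

Assume from now on that none of these holds. Choose $C_0\ge4$ so large that $2^n\le L^{1/100}$ and that the additional nodes of every source have covariance at least $3\nu I_k/4$. By \eqref{init}, $\|\Delta\|_F>L^{-2/5}$ with probability at most $Cn^{10}L^{-2}$. The final estimator has loss at most $Cn$, so this event contributes $O(1/(NL))$ to the risk. We now condition on a first group with $\|\Delta\|_F\le L^{-2/5}$. Then $\Delta_l=U_{0l}-\tilde Z$ satisfies
\[
\|\Delta_l-\Delta\|_F\le\delta,\qquad\|\Delta_l\|_F\le2L^{-2/5}.
\]

\subsection{The information in a pair of additional nodes}

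The next lemma is the source of the iterated logarithm.

\begin{lemma}\label{score}
Fix a pair $(j,j')$ of additional nodes in source $l$. There are positive semidefinite $n\times n$ matrices $K$ and $R$ such that
\begin{gather}
\|2\E\psi(Y)-K\Delta_lv\|\le C(\|\Delta_l\|_F/N+L^{-3/4}),\qquad
\|\E\psi(Y)\psi(Y)^\top-K\|\le CL^{-1/3},\label{mom}\\
cI_n-R\preceq K\preceq4I_n,\qquad\tr R\le C\log\log L.\label{trace}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: two auxiliary laws.} Let $P$ be the law of $Y$, and put $h=\Delta_lv$. Given the support of $Y$, its nonzero coordinates are independent signs. Their log-odds are
\[
\Theta_{ij}-\Theta_{ij'}=a+\tilde Z_i^\top v+h_i,
\]
where $a$ is the difference of the degree parameters of $j$ and $j'$. Let $\tilde P$ have the same law for the support, but with $h$ replaced by zero in these log-odds. Let $\mu$ be the conditional mean of $Y$ under $\tilde P$ given the support. Then, uniformly in $y$,
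\begin{equation}\label{tilt}
P/\tilde P=1+\tfrac12h^\top(y-\mu)+O(n\|h\|^2).
\end{equation}
Note that $\sqrt n\|h\|\le CL^{-1/3}$ and $n\|h\|^2\le CL^{-3/4}$.

Let $\bar P$ give each cell the same mass as $\tilde P$, spread uniformly over the cell. On a cell, $\tilde P(y)$ is proportional to $\exp\{v^\top t(y)/2\}$, and this exponent varies by $O(1/N)$. Consequently $\tilde P/\bar P=1+O(1/N)\in[1/2,2]$. By Taylor's formula, on each cell this ratio is within $e^{-q}\le1/L$ of a polynomial in $t(y)$ of degree at most $q$. Write $\tilde\E$ and $\bar\E$ for the corresponding expectations.

\emph{Step 2: moments.} Under $\bar P$, the residual $\psi$ is orthogonal to every function that is a polynomial in $t$ of degree at most $q$ on each cell. The coordinates of $g$ and $\mu$ are such functions. Hence, for every unit vector $x$,
\[
\bar\E(x^\top\psi)^2\le\bar\E\{x^\top(Y-\mu)\}^2\le2,\qquad
\bar\E\psi(Y-\mu)^\top=\bar\E\psi\psi^\top .
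\]
Set $K=\tilde\E\psi\psi^\top$, so that $K\preceq4I_n$. Changing measure, testing against unit vectors and applying the Cauchy--Schwarz inequality, we obtain
\[
\|\tilde\E\psi\|\le C/L,\qquad\|\tilde\E\psi(Y-\mu)^\top-K\|\le C/N.
\]
Together with \eqref{tilt}, these bounds give \eqref{mom}.

\emph{Step 3: the information lost by projection.} The matrix $\tilde\E(Y-\mu)(Y-\mu)^\top$ is diagonal, with entries bounded below by a positive constant. Since $Y-\mu=\psi+(g-\mu)$, it is at most $2K+2R$, where
\[
R=\tilde\E(g-\mu)(g-\mu)^\top .
\]
It remains to bound $\tr R\le2\bar\E\|g-\mu\|^2$.

Fix a support. It contains at most $(2n+1)(CnN)^k$ cells, since $\|t(y)\|\le Mn$. On one cell, $g-\mu=f(t)$ for a polynomial map $f:\R^k\to\R^n$ of degree at most $q$. Where $f\ne0$, the signs of
\[
f_i\quad\text{and}\quad f_i^2-(s/n)^2\|f\|^2,\qquad1\le i,s\le n,
\]
determine each coordinate of $f/\|f\|$ to within $1/n$. By (F3), there are at most $(Cn^2q)^k$ sign patterns. Recall that $n\le N\le C\log L$. For the fixed support, the directions of $g-\mu$ therefore have an $n^{-1/2}$-net of at most $(\log L)^C$ unit vectors.

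Let $\Gamma$ be the maximum of $|x^\top(Y-\mu)|$ over the net attached to the support of $Y$, with $\Gamma=0$ if the net is empty. Given the support, each $x^\top(Y-\mu)$ is sub-Gaussian with variance proxy $1$ under $\tilde P$. Thus $\bar\E\Gamma^2\le2\tilde\E\Gamma^2\le C\log\log L$. By orthogonality and $\|Y-\mu\|\le2\sqrt n$,
\[
\bar\E\|g-\mu\|^2=\bar\E\langle g-\mu,Y-\mu\rangle\le\bar\E\{\|g-\mu\|(\Gamma+2)\}.
\]
The Cauchy--Schwarz inequality gives $\bar\E\|g-\mu\|^2\le\bar\E(\Gamma+2)^2\le C\log\log L$.
\end{proof}

\subsection{The additional-node stage}\label{sec:final}

\emph{Step 1: construction of $\tilde v$.} Fix a source, and let $V$ be the set of its unpaired additional nodes, so that $|V|\ge N/2$. By Hoeffding's inequality for sampling without replacement, $V$ has covariance at least $\nu I_k/2$ except with probability $Ce^{-cN}$. On this event, Proposition \ref{prop} applies, with $\nu/4$ in place of $\nu$, to two subnetworks: the one on the target nodes and $V$, and the one on all additional nodes. Neither contains an edge between a target node and a paired node.

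Let $\bar U$ be the matrix of centered positions of $V$, and write $[n]$ for the target nodes. Then
\[
J_n\Theta_{[n],V}J_{|V|}=U_{0l}\bar U^\top,\qquad J_{|V|}(\Theta_{V,j}-\Theta_{V,j'})=\bar Uv.
\]
Using the first and second subnetworks, respectively, put
\[
\hat U^\top=\tilde Z^+J_n\hat\Theta_{[n],V}J_{|V|},\qquad\hat y=J_{|V|}(\hat\Theta_{V,j}-\hat\Theta_{V,j'}).
\]
Let $\tilde v$ minimize $\|\hat y-\hat Uv'\|$ over $\|v'\|\le2M$. Since $\|\tilde Z^+\|\le Cn^{-1/2}$, on the above event we have
\[
\E\|\hat U-\bar U\|_F^2\le C(1+N\|\Delta_l\|_F^2)\le C,\qquad\E\|\hat y-\bar Uv\|^2\le C.
\]
The definition of $\tilde v$ gives $\|\bar U(\tilde v-v)\|\le C(\|\hat U-\bar U\|+\|\hat y-\bar Uv\|)$, and $\bar U^\top\bar U\succeq\nu NI_k/4$. Off the event, $\tilde v-v$ is bounded. Finally, each pair is uniformly distributed, so $\E vv^\top\succeq\nu I_k$. Averaging over the pairing as well, we conclude that
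\begin{equation}\label{vhat}
\E\|\tilde v-v\|^2\le C/N,\qquad\E\tilde v\tilde v^\top\succeq\nu I_k/4.
\end{equation}

\medskip\noindent\emph{Step 2: the estimating equation.} With $K$ from Lemma \ref{score} for each pair, define $\mathcal KB=\ave(KB\tilde v\tilde v^\top)$ and $\bar{\mathcal K}=\E\mathcal K$. Let $\mathcal F$ be generated by the pairings and all the $\tilde v$. Given $\mathcal F$, the vectors $Y$ are independent and have the laws considered in Lemma \ref{score}.

A cell has at most $2^n$ points, so $\|\psi\|^2\le n2^n\le L^{1/50}$. Thus $\hat{\mathcal K}$ and $\mathcal K$ are averages, over independent sources, of operators with Hilbert--Schmidt norm $O(L^{1/50})$. By \eqref{mom}, their means differ by $O(L^{-1/3})$ in operator norm. Hence
\begin{equation}\label{conc}
\E\|\hat{\mathcal K}-\bar{\mathcal K}\|^2+\E\|\mathcal K-\bar{\mathcal K}\|^2\le CL^{-2/3}.
\end{equation}

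There are at least $cNL$ pairs, and $\E(\|\psi\|^2\mid\mathcal F)\le Cn$ for each. Therefore $\E\|\Psi-\E(\Psi\mid\mathcal F)\|_F^2\le Cn/(NL)$. By \eqref{mom},
\[
\E(\Psi\mid\mathcal F)-\mathcal K\Delta=\ave\big[K\{(\Delta_l-\Delta)v+\Delta(v-\tilde v)\}\tilde v^\top\big]+O\Big(\frac{\delta+\|\Delta\|_F}N+L^{-3/4}\Big)
\]
in Frobenius norm. Combining this with \eqref{vhat} and \eqref{conc} gives
\begin{equation}\label{eq}
\E\|\Psi-\hat{\mathcal K}\Delta\|_F^2\le C\Big(\delta^2+\frac n{NL}+\frac{\|\Delta\|_F^2}N\Big).
\end{equation}

\medskip\noindent\emph{Step 3: the number of lost directions.} The operator $B\mapsto KB\tilde v\tilde v^\top$ is $\tilde v\tilde v^\top\otimes K$. By \eqref{trace} and \eqref{vhat}, there is a constant $c_0>0$ such that
\[
\bar{\mathcal K}\succeq2c_0I-\mathcal S,\qquad\mathcal S=\E\ave(\tilde v\tilde v^\top\otimes R)\succeq0,\qquad\tr\mathcal S\le C\log\log L.
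\]
Use this $c_0$ to define $\Pi$, and let $r$ be its rank. Then
\[
c_0r\ge\tr(\Pi\hat{\mathcal K})\ge2c_0r-\tr\mathcal S-nk\|\hat{\mathcal K}-\bar{\mathcal K}\|.
\]
By \eqref{conc}, $\E r\le C\log\log L$.

From \eqref{comb},
\[
\hat\Delta-\Delta=\hat{\mathcal K}^+(I-\Pi)(\Psi-\hat{\mathcal K}\Delta)+\Pi(\check\Delta-\Delta),
\]
and $\|\hat{\mathcal K}^+(I-\Pi)\|\le1/c_0$. Bounds \eqref{proj} and \eqref{eq} now give
\[
\E\|\hat\Delta-\Delta\|_F^2\le C\Big(\delta^2+\frac n{NL}+\frac{\log\log L}{nL}+\frac{\|\Delta\|_F^2}N+\|\Delta\|_F^4\Big).
\]
Average over the first group. By \eqref{init} and $\delta^2<1/L$, the last two terms contribute $O(n/(NL))$. Passing to a nearest point of $\mathcal Z_n$ at most doubles the distance to $Z$. This proves \eqref{up2}. \qed

\section{Proof of Corollary \ref{cor}}

Part (a) combines \eqref{low1} and \eqref{up1}.

The upper bound in (b) is Theorem \ref{upper}. If $\log L\ge N^2$, then $\log(N^{-1}\log L)\ge\frac12\log\log L$, and $\log L\ge C_*N$ once $n_0\ge C_*$. Theorem \ref{lower} then gives the lower bound. If $\log L<N^2$ and $N\le n^2/\log n$, then $n^{-1}\log\log L\le4n^{-1}\log n\le4n/N$, so \eqref{low1} suffices.

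For (c), Section \ref{sec:avg} shows that $\hat G_{12}$ has mean squared error at most $C\{1/(NL)+e^{-2c_*N}\}$. This is $O(1/(NL))$ when $\log L\le c_*N$. For the lower bound, use Section \ref{sec:low2} with $r=1$. Label the nodes so that node $1$ is at $(1/5+\epsilon\omega_1)e_1$ and node $2$ is at $e_1$. The two hypotheses have divergence at most $1$, and their values of $Z_1^\top Z_2$ differ by $\epsilon$, where $\epsilon^2=c/(nL)$. The claim follows from (F2). \qed

\end{document}
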